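# Optimal NINNs: Forward Passes and the Convex Envelope of the Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging induced neural networks (NINNs) recover a trajectory from partial observations by adding feedback to a trained network, at the price of a few forward passes per time step. The best accuracy available at a given price is determined here. Consider detectable nonlinear networks with Lyapunov exponents bounded by $\lambda_1\ge\lambda_2\ge\cdots$, a small initial error, and an average budget of $N$ passes per step. The optimal worst-case error exponent is shown to be the value at $N$ of the lower convex envelope of $q\mapsto\lambda_q$. An explicit feedback law attains it without retraining or derivatives. No black-box algorithm does better, even with randomization, smoothing and backpropagation. The zero of the envelope is therefore a sharp threshold for the cost of data assimilation. It can lie below two for systems with arbitrarily many unstable directions.

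## 1. Introduction

A residual neural network (ResNet) lifts its input to a hidden state, propagates that state by
$$y_{\ell+1}=y_\ell+\tau F_\ell(y_\ell),\tag{1.1}$$
and applies a linear output layer. When trained on one time step of a dynamical system, it yields a map $S$ with $S(u_k)\approx u_{k+1}$. Antil, Löhner and Price [1] proposed to freeze such a network and to add feedback from partial observations to (1.1). They call the result a NINN. Its appeal is its price: their Type 1 method uses two forward passes per step. Their error estimate for this method, however, contains a term that is controlled only by the unknown error itself, unless the whole state is observed. This leaves a basic question open. What accuracy can any feedback law obtain from $N$ passes per step?

Classical nudging [2] runs one copy of the model. Its convergence theory, recently extended to learned models [8], assumes that the observations resolve the growing modes. Ensemble methods run several copies. The accepted rule is that their number must exceed the number $r$ of nonnegative Lyapunov exponents [3]. Sufficiency has been proved for hyperbolic systems [6]. Further sufficient ensemble sizes are known for linear Gaussian models [5] and for learned models with a squeezing property [11]. Numerical evidence on the minimum size is given in [14], where a large initial ensemble is downsized after a spin-up. These results concern particular filters and do not limit what other algorithms can achieve.

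This work answers the question for all black-box algorithms. Let $\check\lambda$ be the largest convex function on $[1,\infty)$ with $\check\lambda(q)\le\lambda_q$ for every integer $q\ge1$. Theorems 4.2 and 4.12 show that, for a small initial error $\rho$ and negligible network error,
$$\text{optimal worst-case error after $T$ steps and $NT$ passes}=\rho\,e^{(\check\lambda(N)\pm\delta)T}.\tag{1.2}$$
Here $\delta>0$ is arbitrary, and factors polynomial in the dimension, the horizon and the conditioning are ignored. Tracking is possible above the zero $N_c$ of $\check\lambda$ and impossible below it. For example, if $r$ exponents equal $\lambda>0$ and the others equal $-\nu<0$, then
$$N_c=1+\frac{r\lambda}{\lambda+\nu}.\tag{1.3}$$
The familiar value $r+1$ is the price of spending the same effort on every time step.

The upper bound alternates between two ensemble sizes. Each window uses an ensemble-variational update in the spirit of [9], with Gaussian probes as in [7]. Most of the work lies in the lower bound, which must allow an algorithm to revisit steps in any order and to mix forward and adjoint calls. The oracle viewpoint goes back to [10]. Conditioning on the unexplored part of a random matrix is familiar from lower bounds for matrix-vector queries [4, 12]. Here that uncertainty has to be carried along an entire trajectory.

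**Outline:** Section 2 fixes the assumptions and the cost model. Section 3 presents the feedback law. Section 4 proves both halves of (1.2). Section 5 draws the consequences for data assimilation.

## 2. Objectives and Definitions

This section specifies the networks and algorithms under consideration. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. We fix numbers
$$\lambda_1\ge\dots\ge\lambda_p\ge\lambda_*,\qquad\lambda_*<0,$$
and set $\lambda_q=\lambda_*$ for $q>p$. The envelope $\check\lambda$ is piecewise linear, nonincreasing and $(\lambda_1-\lambda_*)$-Lipschitz. It is constant beyond $p+1$, so we take a real budget $N\in[1,p+1]$.

### 2.1. The Tracking Problem

An instance consists of a network $S:\mathbb R^d\to\mathbb R^d$, true states $u_0,\dots,u_T$, a linear observation operator $I_M$ with $\|I_M\|\le1$, data $w_k^{QoI}$, and an initial guess $w^{\rm init}$. Put $A_k=DS(u_k)$ and $A_{k,j}=A_{k-1}\cdots A_j$. The instance is *admissible*, with parameters $(d,T,K,\rho,\epsilon)$ and $K\ge1$, if the following assumptions hold.

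**Assumption 2.1** (Accuracy). For all $k$,
$$|u_{k+1}-S(u_k)|\le\epsilon,\qquad|w_k^{QoI}-I_Mu_k|\le\epsilon,\qquad|w^{\rm init}-u_0|\le\rho .$$
Moreover, $DS$ is $K$-Lipschitz on the unit ball about each $u_k$.

**Assumption 2.2** (Lyapunov bounds). For each $j$ and $1\le q\le p+1$ there is a subspace $E_{j,q}$ of codimension at most $q-1$ such that
$$|A_{k,j}v|\le Ke^{\lambda_q(k-j)}|v|,\qquad v\in E_{j,q},\quad j\le k\le T.$$

**Assumption 2.3** (Detectability). For all $v$ and $j\le k\le T$,
$$|A_{k,j}v|\le Ke^{\lambda_*(k-j)}|v|+K\sum_{l=j}^ke^{\lambda_*(k-l)}|I_MA_{l,j}v|.$$

The network has to be accurate only along the true trajectory. Assumption 2.2 is the finite-time form of the Oseledets filtration. It requires no spectral gap, and its subspaces are unknown to the algorithm. Assumption 2.3 is output-to-state stability [13] of the linearized dynamics. It follows from the squeezing condition $\|(I-I_M)A_k\|\le e^{\lambda_*}$, but it also allows one observed component to reveal many unstable directions over time.

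### 2.2. Cost

**Definition 2.4** (Algorithm). A *call* returns one of $S(x)$, $DS(x)v$ or $DS(x)^\top v$, for arguments of the caller's choice. An *algorithm* is a measurable, possibly randomized procedure that makes calls adaptively and returns estimates $w_0,\dots,w_T$. It knows the exponents, the parameters, $I_M$, the data and $w^{\rm init}$. Its cost is the number of calls.

Memory and other arithmetic are free, and all data may be used at any time. The method of the next section needs much less: it is causal and makes only forward passes.

## 3. Intermittent NINNs

The method works on windows $[j,j+n]$, each with its own number $q\le p+1$ of passes per step. Given $w_j$, draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times(q-1)}$ with columns $\Omega_i$. For a small $h>0$, compute
$$\hat w_k=S^{k-j}(w_j),\qquad X_k=\frac1h\big[S^{k-j}(w_j+h\Omega_i)-\hat w_k\big]_{i=1}^{q-1}.$$
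Let $c\in\mathbb R^{q-1}$ minimize
$$J(c)^2=|c|^2+\sum_{k=j}^{j+n}e^{-2\lambda_q(k-j)}\big|w_k^{QoI}-I_M(\hat w_k+X_kc)\big|^2.$$
Set $w_k=\hat w_k$ for $j<k<j+n$, and $w_{j+n}=\hat w_{j+n}+X_{j+n}c$.

This is a feedback law on the last hidden layer. Let $y^0,\dots,y^{q-1}$ be the last hidden states of the $q$ runs at the end of the window. Since the output layer is linear, the update nudges $y^0$ with unit gain to the target $y^0+h^{-1}\sum_ic_i(y^i-y^0)$.

**Intermittent Methods:** *Choose integers $a\le N\le b\le p+1$ and $\alpha\in(0,1]$ with*
$$N=\alpha a+(1-\alpha)b,\qquad\check\lambda(N)=\alpha\lambda_a+(1-\alpha)\lambda_b.$$
*Start from $w_0=w^{\rm init}$ and divide time into periods of $n_0$ steps. In each period, use a window with $q=a$ for the first $\lceil\alpha n_0\rceil$ steps and a window with $q=b$ for any remaining steps.*

The cheaper window comes first, so at most $Nk$ passes are made up to any time $k$.

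## 4. Error Analysis

We first estimate the error of the intermittent methods. We then construct networks on which no algorithm achieves a better exponent.

### 4.1. Intermittent Methods

Fix an admissible instance and a failure probability $\eta\in(0,1)$. Put $P=2KdT/\eta$ and $\widetilde w_k=u_k-w_k$.

**Lemma 4.1.** *There is a constant $C_0=C_0(p)$ with the following property. For every $C_1$ there is $C_2$ such that, if $n\le C_1\log P$ and $|\widetilde w_j|,h,\epsilon\le P^{-C_2}$, then*
$$|\widetilde w_k|\le P^{C_2}(|\widetilde w_j|+\epsilon)\quad(j\le k<j+n),\qquad|\widetilde w_{j+n}|\le P^{C_0}e^{\lambda_qn}|\widetilde w_j|+P^{C_2}\epsilon$$
*with probability at least $1-\eta/T$ over $\Omega$.*

*Proof.* Exponents written $O(1)$ depend only on $p$. Constants $C$ may also depend on $C_1$ and the $\lambda_i$, but not on $C_2$.

Let $s\le q-1$ be the codimension of $E_{j,q}$. Projecting the first $s$ columns of $\Omega$ onto $E_{j,q}^\perp$ gives a square Gaussian matrix. The distance of each of its columns from the span of the others is the modulus of a standard Gaussian. Hence, with probability at least $1-\eta/T$, both its inverse and $\Omega$ have norm at most $P^{O(1)}$. In that case
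$$\widetilde w_j=\Omega c_*+v_*,\qquad v_*\in E_{j,q},\qquad|c_*|+|v_*|\le P^{O(1)}|\widetilde w_j|.$$

Within the window, $\|A_{k,l}\|\le P^C$ by Assumption 2.2 with $q=1$. The deviation $f_k$ of any run from $u_k$ obeys $|f_{k+1}-A_kf_k|\le K|f_k|^2+\epsilon$ while $|f_k|\le1$. Put $\sigma=|\widetilde w_j|+h+\epsilon$. For $C_2$ large, variation of constants and induction show that all runs stay within $P^C\sigma$ of $u_k$, and that
$$|u_k-\hat w_k-A_{k,j}\widetilde w_j|\le P^C(|\widetilde w_j|^2+\epsilon).$$
This gives the first estimate.

Each column of $X_k$ is propagated by an average of Jacobians that lie within $P^C\sigma$ of $A_k$. Thus $\|X_k-A_{k,j}\Omega\|\le P^C\sigma$. The weights $e^{\pm\lambda_q(k-j)}$ are at most $P^C$. For $C_2$ large and every $c$, it follows that
$$e^{-\lambda_q(k-j)}\big|u_k-\hat w_k-X_kc-A_{k,j}(\widetilde w_j-\Omega c)\big|\le|\widetilde w_j|+|c|+P^C\epsilon.\tag{4.1}$$
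Together with Assumption 2.2, this gives $J(c_*)\le Y:=P^{O(1)}|\widetilde w_j|+P^C\epsilon$.

The minimizer $c$ therefore has $|c|\le Y$, and each of its weighted residuals is at most $Y$. By (4.1), the vector $v=\widetilde w_j-\Omega c$ satisfies
$$|v|\le P^{O(1)}Y,\qquad|I_MA_{k,j}v|\le P^{O(1)}e^{\lambda_q(k-j)}Y.$$
Since $\lambda_*\le\lambda_q$, Assumption 2.3 yields $|A_{j+n,j}v|\le P^{O(1)}e^{\lambda_qn}Y$. One more use of (4.1) gives the second estimate. ∎

**Theorem 4.2.** *Let $\delta>0$, $\gamma=\check\lambda(N)+\delta$, and*
$$\mathcal E_k=e^{\gamma k}\rho+\max\{1,e^{\gamma k}\}\,\epsilon .$$
*There is a constant $C$, depending only on $\delta$ and the exponents, with the following property. For every admissible instance with $\max_{k\le T}\mathcal E_k\le P^{-C}$, the intermittent method with $n_0$ and $h$ chosen below satisfies*
$$|w_k-u_k|\le P^C\mathcal E_k,\qquad0\le k\le T,$$
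*with probability at least $1-\eta$.*

*Proof.* Take $n_0=\lceil(2C_0\log P+\lambda_1-\lambda_*)/\delta\rceil$. This fixes $C_1$ and $C_2$ in Lemma 4.1. Take $h=P^{-C_2}$. Applying the lemma to the windows of one period gives
$$|\widetilde w_{j+n_0}|\le P^{2C_0}e^{\check\lambda(N)n_0+\lambda_1-\lambda_*}|\widetilde w_j|+P^{C'}\epsilon\le e^{\gamma n_0}|\widetilde w_j|+P^{C'}\epsilon .$$
Iterate over at most $T$ periods, and use the lemma at intermediate times. This gives $|\widetilde w_k|\le P^{C''}\mathcal E_k$ as long as the smallness hypothesis of the lemma holds. For $C\ge C''+C_2$, that hypothesis persists by induction. There are at most $T$ windows, so the total failure probability is at most $\eta$. ∎

### 4.2. A Hard Family of Networks

From now on $T$ is large and $\rho,\epsilon\in(0,1]$. Set
$$m=\lceil C_3\log T\rceil,\qquad B=\lceil T/m\rceil,\qquad d_0=p(B+2),\qquad\theta=T^{-3},$$
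where $C_3$ will be chosen last. Constants in $O(\cdot)$ depend only on the exponents, whereas $C$ may also depend on $C_3$. We may assume that $m\ge p$ and $d_0+p+1\le T$. The steps $0,\dots,T-1$ are divided into *blocks*, and block $l$ begins at step $lm$.

Write $x\in\mathbb R^{d_0}$ as $(z,s^0,\dots,s^B)$, with all parts in $\mathbb R^p$. We call $z=z(x)$ the active part and the $s^l$ registers. Define
$$M_jx=Dx+\theta J_jx+G_jz(x),\qquad D=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_p},e^{\lambda_*},\dots,e^{\lambda_*}).$$
Here $G_j\in\mathbb R^{d_0\times p}$. The map $J_j$ is given by $J_jx=(s^l,0,\dots,0)$ if $j=lm$, and $J_j=0$ otherwise. Thus every step writes weakly into all registers, and register $l$ feeds the active part at the start of block $l$. Register $B$ is never read.

The entries of all $G_j$ and the coordinates of a trajectory $x_0,\dots,x_T\in\mathbb R^{d_0}$ are drawn independently, as follows.

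- Entries of $G_j$ are uniform on $[-\theta,\theta]$.
- Coordinates of $x_j$ are uniform on $[-1/T,1/T]$. Those of $x_0$ are then multiplied by $\rho$, and those of $z(x_j)$ are multiplied by $\epsilon$ whenever $m\mid j$.

Put $\bar z_j=(z(x_j),1)\in\mathbb R^{p+1}$ and $\hat G_j=[G_j,\;x_{j+1}-M_jx_j]$. The affine map
$$\Phi_j(x)=x_{j+1}+M_j(x-x_j)=Dx+\theta J_jx+\hat G_j\,(z(x),1)$$
sends $x_j$ to $x_{j+1}$.

To obtain one autonomous network, add a buffer $\beta\in\mathbb R^p$ and a clock $t\in\mathbb R$. Let $\chi$ be a fixed smooth function, supported in $(-\frac12,\frac12)$ and equal to one near zero. Set
$$S(x,\beta,t)=\sum_{j=0}^{T-1}\chi(t-j)\big(\Phi_j(x),H_j(x,\beta),j+1\big),\qquad H_j=\begin{cases}\theta z(x),&m\mid j,\\ \theta(\beta_2,\dots,\beta_p,0),&m\nmid j.\end{cases}$$
The true states are $u_j=(x_j,0,j)$, and $I_M$ projects onto $\beta_1$. The data and the initial guess are zero.

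The following elementary cone estimate will be used several times.

**Lemma 4.3.** *Let $v_{k+1}=(\operatorname{diag}(D',D'')+Q_k)v_k$ for $0\le k<t\le T$, and write $v_k=(v_k',v_k'')$. Suppose that $|D'v'|\ge\mu|v'|$ for all $v'$, $\|D''\|\le\mu$, and $\|Q_k\|\le\mu/(2T)$. Then*
$$\max_{k\le t}\mu^{-k}|v_k|\le2\big(\mu^{-t}|v_t'|+|v_0''|\big).$$

*Proof.* Let $Y$ denote the left-hand side. In one step, $\mu^{-k}|v_k'|$ decreases by at most $Y/(2T)$, and $\mu^{-k}|v_k''|$ increases by at most $Y/(2T)$. Sum the first bound from $k$ to $t$ and the second from $0$ to $k$. This gives $Y\le\mu^{-t}|v'_t|+|v''_0|+Y/2$. ∎

**Lemma 4.4.** *Every instance in this family is admissible with $d\le T$ and $K=T^C$.*

*Proof.* We have $|u_0|\le\rho$. The one-step error vanishes unless $m\mid j$, when it equals $\theta|z(x_j)|\le\epsilon$. Second derivatives are $O(T)$ on the unit balls about the $u_j$. This proves Assumption 2.1.

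The Jacobian $A_j$ differs from $\operatorname{diag}(D,0,0)$ by $O(T^{-2})$. In particular, $\|A_j\|$ and $\|M_j\|$ are at most $\kappa:=1+e^{\lambda_1}$. Apply Lemma 4.3 with $\mu=e^{\lambda_q}$ and with $v'$ the first $q-1$ coordinates. This proves Assumption 2.2, with constant $2$, for $E_{j,q}=\{v:(A_{T,j}v)'=0\}$.

For Assumption 2.3, put $v_k=A_{k,j}v$. If $[j,k-p]$ contains no multiple of $m$, then $k-j\le m+p$ and $|v_k|\le\kappa^{m+p}|v|$. Otherwise, let $l$ be the last such multiple. For $1\le i\le p$, the observed coordinate of $v_{l+i}$ is $\theta^i$ times the $i$-th coordinate of $z(v_l)$. Lemma 4.3 with $\mu=e^{\lambda_*}$ gives
$$|v_k|\le\kappa^{m+p}|v_l|\le2\kappa^{m+p}\Big(e^{\lambda_*(l-j)}|v|+\theta^{-p}\sum_{i=1}^p|I_Mv_{l+i}|\Big).$$
In both cases, the constant $2\theta^{-p}(\kappa e^{-\lambda_*})^{m+p}\le T^C$ suffices. ∎

The next lemma supplies growing perturbations that are invisible to the observations. For $-1\le i<j<T$, define $g_q(i,j)$ as a product over the steps $i<k<j$. Step $k$ contributes $e^{\lambda_q}$ if it lies in the block of $j$, and $e^{\lambda_*}$ otherwise.

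**Lemma 4.5.** *Let $-1\le i<j<T$, $m\nmid j$ and $1\le q\le p$. There is a $q$-dimensional space $\mathcal U_q(i,j)$ of paths $(\xi_{i+1},\dots,\xi_j)$, depending only on the $G_k$ with $i<k<j$, on which $\xi_{k+1}=M_k\xi_k$, $z(\xi_k)=0$ whenever $m\mid k$, and*
$$g_q(i,j)|\xi_{i+1}|+|\xi_j|\le T^4|z(\xi_j)|.\tag{4.2}$$

*Proof.* Let $j$ lie in block $l$. If $i\ge lm$, let $\xi_{i+1}$ range over the first $q$ coordinates of the active part. Otherwise, let it range over the first $q$ coordinates of register $l$. In the second case the path stays in that register until time $lm$, shrinking by $e^{\lambda_*}$ per step. At the next step $z(\xi_{lm+1})=\theta s^l(\xi_{lm})$.

After the first step of a block, the active part evolves independently of the registers. Apply Lemma 4.3 in $\mathbb R^p$, with $\mu=e^{\lambda_q}$ and $v'$ the first $q$ coordinates. In both cases it gives $g_q(i,j)|\xi_{i+1}|\le O(\theta^{-1})|z(\xi_j)|$. The same lemma in $\mathbb R^{d_0}$, with $\mu=e^{\lambda_*}$ and $v'=z$, gives $|\xi_j|\le2|z(\xi_j)|+2g_q(i,j)|\xi_{i+1}|$. These two bounds imply (4.2) for large $T$. ∎

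We give $\mathcal U_q(i,j)$ the Euclidean norm $|z(\xi_j)|$.

### 4.3. Arbitrary Methods

Fix a deterministic algorithm that makes at most $NT$ calls, and run it on the random instance of section 4.2. A call involves at most one step $j$, selected by its clock coordinate. A forward or tangent call is determined by one *right query* $\hat G_jv$. An adjoint call is determined by one *left query* $\zeta^\top\hat G_j$. We give the algorithm these answers in full.

At any stage, let $V_j\subset\mathbb R^{p+1}$ and $Z_j\subset\mathbb R^{d_0}$ be the spans of the right and left queries made so far at step $j$. Put
$$q_j=\dim V_j+\dim Z_j,\qquad\Delta_j=\operatorname{dist}(\bar z_j,V_j).$$
Then $\sum_jq_j\le NT$. The idea of the proof is that a distance $\Delta_j$ leaves $x_{j+1}$ uncertain by $\Delta_j$, up to a power of $T$. This uncertainty grows according to Lemma 4.5, and in turn keeps later states away from the queries.

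We use the following consequence of Fubini's theorem, applied one measurement at a time. If a uniformly distributed vector undergoes adaptive linear measurements, then its conditional law is uniform on the slice consistent with the answers. This applies to
$$\omega=(x_0,\hat G_0,\dots,\hat G_{T-1}).$$
Indeed, $\omega$ is the image of the independent variables under a triangular change of variables with unit Jacobian. It is therefore uniform on a region $\mathcal D$ of positive volume.

Let $\mathcal M$ be the event that each independent variable lies in the central fraction $1-T^{-4}$ of its interval. There are $O(T^2)$ variables, so $\mathbb P(\mathcal M^c)=O(T^{-2})$. On $\mathcal M$, each entry of $G_j$ can move by $T^{-7}$ without leaving its interval.

The first lemma shows that adjoint calls cannot avoid the growing perturbations.

**Lemma 4.6.** *With probability $1-O(T^{-2})$, the following holds at every stage. Whenever $-1\le i<j$, $m\nmid j$ and $1\le q_j\le p$, each $f\in\mathbb R^{d_0}$ admits a path $\xi\in\mathcal U_{q_j}(i,j)$ with*
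$$f-M_j\xi_j\perp Z_j,\qquad|z(\xi_j)|\le T^{16p}|f|.$$

*Proof.* Given $i$, $j$ and $q\le p$, let $\Psi\zeta$ be the functional $\xi\mapsto\zeta\cdot M_j\xi_j$ on $\mathcal U_q(i,j)$. By (4.2), $\|\Psi\|\le T^5$. Let $\zeta_1,\zeta_2,\dots$ be the left queries at step $j$, orthonormalized in order.

Consider the moment just before $\zeta_l$ is queried, and suppose that $q_j<q$ at that moment. Condition on the previous answers, on the whole trajectory, and on all $G_k$ with $k\ne j$. Then $G_j$ is uniform on a slice of its cube. The slice prescribes $\zeta_{l'}^\top G_j$ for $l'<l$, and the restriction of $G_j$ to
$$V'=\{v-\alpha z(x_j):(v,\alpha)\in V_j\}.$$
Since $\dim V'+l-1<q$, the conditioning determines a unit path $\xi\in\mathcal U_q(i,j)$ with $z(\xi_j)\perp V'$ and $(\Psi\zeta_{l'})(\xi)=0$ for $l'<l$.

Adding $\tau\zeta_lz(\xi_j)^\top$ to $G_j$ preserves the equations of the slice and changes $(\Psi\zeta_l)(\xi)$ by $\tau$. On $\mathcal M$, the matrix stays in its cube for $0\le\tau\le T^{-7}$. Taking for $\tau$ the multiples of $2T^{-11}$ gives disjoint translates of the event below, so
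$$\mathbb P\big(\mathcal M,\ |(\Psi\zeta_l)(\xi)|<T^{-11}\big)\le2T^{-4}.$$
Take a union bound over the $O(T^2)$ choices of the query, $i$ and $q$.

Outside these events and $\mathcal M^c$, each $\Psi\zeta_l$ lies at distance at least $T^{-11}$ from the span of its predecessors. The singular values of $\Psi|_{Z_j}$ then have product at least $T^{-11p}$, and each is at most $T^5$. The smallest is therefore at least $T^{-16p}$. The adjoint of $\Psi|_{Z_j}$ sends $\xi$ to the projection of $M_j\xi_j$ onto $Z_j$, and it has a right inverse of norm at most $T^{16p}$. ∎

We now define the lower bounds for the distances $\Delta_j$. Set
$$\Lambda=T^{16p+12},\qquad\bar R=\tfrac12\kappa^{-m}\ge T^{-C}.$$

**Definition 4.7** (Radii). Step $j$ is *light* if $m\nmid j$ and $q_j\le p$. Put $R_{-1}=\min\{\rho,\bar R\}$. Put $R_j=0$ if $j$ is not light, and $R_j=\bar R$ if $j$ is light with $q_j=0$. For the other light steps, put
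$$R_j=\Lambda^{-2q_j}\min\Big\{\bar R,\ \max_{-1\le i<j}R_i\,g_{q_j}(i,j)\Big\}.\tag{4.3}$$

The radii depend only on the current counts $q_j$. Raising $q_j$ by one leaves the earlier radii unchanged, divides $R_j$ by at least $\Lambda^2$, and increases no radius.

**Definition 4.8** (Variation). A *variation* consists of a set $\mathcal C$ of light steps and a sequence $\xi_0,\dots,\xi_T$ such that:

1. $|\xi_0|\le T^{-8}R_{-1}$, and $z(\xi_k)=0$ whenever $m\mid k$;
2. $\xi_{k+1}=M_k\xi_k$ for $k\notin\mathcal C$;
3. $\xi_{k+1}-M_k\xi_k\perp Z_k$ and $|\xi_k|,|\xi_{k+1}|\le T^{-8}R_k$ for $k\in\mathcal C$.

The set $\mathcal C$ will always be determined by the answers so far. The *revealed data* are these answers together with all $\hat G_k$ for $k\notin\mathcal C$.

Conditions 1–3 can be checked from the revealed data. They also imply
$$|\xi_k|\le T^{-8}\qquad\text{for every }k.\tag{4.4}$$
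To see this, consider a stretch of steps outside $\mathcal C$. It begins with a vector of norm at most $T^{-8}\bar R$. By Lemma 4.3 with $\mu=e^{\lambda_*}$, the norm is at most twice this value at each multiple of $m$ in the stretch. In between, it grows by at most $\kappa^m$.

**Lemma 4.9.** *Assume the conclusion of Lemma 4.6, and let $j$ be light or equal to $-1$. There is a set $\mathcal C_j$ of light steps not exceeding $j$, determined by the counts, with the following property. Suppose that $|f|\le R_j/\Lambda$, and that $z(f)=0$ if $m\mid j+1$. Then some sequence $\xi_0,\dots,\xi_{j+1}=f$ satisfies conditions 1–3 with $\mathcal C=\mathcal C_j$ up to time $j+1$. It can be computed from $f$, the answers, and the $\hat G_k$ with $k<j$ and $k\notin\mathcal C_j$.*

*Proof.* We use induction on $j$. For $j=-1$, take $\mathcal C_j=\emptyset$. If $q_j=0$, take $\mathcal C_j=\{j\}$ and $\xi_0=\dots=\xi_j=0$.

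Otherwise, let $i$ attain the maximum in (4.3), and set $\mathcal C_j=\mathcal C_i\cup\{j\}$. Take the path of least norm provided by Lemma 4.6. It depends on $G_j$ only through the answers to left queries. By (4.2) and (4.3),
$$|\xi_j|\le T^{16p+4}R_j/\Lambda=T^{-8}R_j,\qquad|\xi_{i+1}|\le T^{-8}R_j/g_{q_j}(i,j)\le R_i/\Lambda.$$
The induction hypothesis, applied to $i$ and $\xi_{i+1}$, completes the sequence. ∎

The next lemma says that the algorithm cannot locate the trajectory along a variation.

**Lemma 4.10.** *Condition on the revealed data, and suppose that they determine a variation $(\mathcal C,\xi)$ and a measurable set $\mathcal A$ of trajectories. Assume that no two members of $\mathcal A$ differ by $\tau\xi$ with $|\tau|\ge t$, where $t>0$. Then*
$$\mathbb P\big((x_k)_k\in\mathcal A,\ \mathcal M,\ \Delta_k\ge R_k\text{ for all }k\in\mathcal C\big)\le2t.$$

*Proof.* Conditionally, $\omega$ is uniform on an affine slice of $\mathcal D$. Coordinates on this slice are $x_0$ and the blocks $Y_k:V_k^\perp\to Z_k^\perp$ of $\hat G_k$, for $k\in\mathcal C$. Let $\mathcal G$ be the event in the statement.

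For $0\le\tau\le1$ we define a map $\Theta_\tau$ on $\mathcal G$. For $k\in\mathcal C$, write $\bar\xi_k=(z(\xi_k),0)$. Let $\pi_k$ be the projection of $\bar z_k+\tau\bar\xi_k$ onto $V_k^\perp$, and put $\ell_k=\pi_k/|\pi_k|^2$. Then $|\ell_k|\le2/R_k$ and $\ell_k\cdot(\bar z_k+\tau\bar\xi_k)=1$. The map is
$$x_0\mapsto x_0+\tau\xi_0,\qquad\hat G_k\mapsto\hat G_k+\tau(\xi_{k+1}-M_k\xi_k)\ell_k^\top\quad(k\in\mathcal C).$$
By induction on $k$, the new trajectory is exactly $x_k+\tau\xi_k$.

All answers are preserved, because $\ell_k\perp V_k$ and $\xi_{k+1}-M_k\xi_k\perp Z_k$. Entries of $G_k$ move by at most $2(1+\kappa)T^{-8}\le T^{-7}$. By $\mathcal M$, condition 1 and (4.4), the new trajectory also stays in its prescribed intervals. Hence $\Theta_\tau$ maps $\mathcal G$ into the same slice of $\mathcal D$.

The vector $\ell_k$ depends only on coordinates that precede $Y_k$ in time, so $\Theta_\tau$ is block triangular. In the variable $Y_k$ it is affine, with linear part $Y_k\mapsto Y_k-\tau Y_k\bar\xi_k\ell_k^\top$, where $Y_k$ is extended by zero on $V_k$. On each row this has determinant $1-\tau\ell_k\cdot\bar\xi_k\ge1-2T^{-8}$. There are at most $T^2$ rows in total. Thus $\Theta_\tau$ is injective and has Jacobian at least $1/2$.

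By the assumption on $\mathcal A$, the sets $\Theta_\tau(\mathcal G)$ are disjoint as $\tau$ runs over the multiples of $t$ in $[0,1]$. There are at least $1/t$ of them, each with probability at least $\mathbb P(\mathcal G)/2$. ∎

In the applications below, $\xi$ is computed from the revealed data. We apply Lemma 4.10 whenever this computation yields a variation, as it does on the event of Lemma 4.6. In particular, we never condition on that event.

**Lemma 4.11.** *With probability $1-O(T^{-2})$, we have $\Delta_j\ge R_j$ for all $j$ at all stages, and the final radii satisfy*
$$|w_k-u_k|\ge\Lambda^{-2}R_i\,e^{\lambda_*(k-i-1)},\qquad-1\le i<k\le T.\tag{4.5}$$

*Proof.* It suffices to bound the probability of a failure that occurs together with $\mathcal M$ and the event of Lemma 4.6.

Initially $\Delta_j\ge1\ge R_j$. Radii never increase. The first violation must therefore come from a right query that enlarges some $V_j$ to a space $V^+$ and leaves $j$ light. Consider the stage just before such a query. Put $q=q_j+1$, let $R^+$ be the radius of step $j$ after the query, and let $i$ attain the corresponding maximum in (4.3). These quantities are determined by the previous answers, and
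$$\Lambda^2R^+\le\min\{R_j,\ R_i\,g_q(i,j)\}.$$

If $V^+\subset\mathbb R^p\times\{0\}$, the new distance is at least one. Otherwise, $V^0=\{v:(v,0)\in V^+\}$ satisfies $\dim V^0+\dim Z_j=q-1$. We can therefore choose $\xi\in\mathcal U_q(i,j)$ with
$$z(\xi_j)\perp V^0,\qquad M_j\xi_j\perp Z_j,\qquad|z(\xi_j)|=T^{-4}\Lambda R^+.$$
By (4.2), $|\xi_j|\le R_j/\Lambda$ and $|\xi_{i+1}|\le R_i/\Lambda$. Extend $\xi$ backward by Lemma 4.9, and by zero after time $j$. The result is a variation with $\mathcal C=\mathcal C_i\cup\{j\}$.

Let $\mathcal A$ consist of the trajectories with $|z(x_j)|\le1$ and $\operatorname{dist}(\bar z_j,V^+)<R^+$. For such a trajectory, divide the point of $V^+$ nearest to $\bar z_j$ by its last coordinate. Since $R^+\le1/2$, the result is within $5R^+$ of $\bar z_j$. For two members of $\mathcal A$, the difference of the vectors $z(x_j)$ is thus within $10R^+$ of $V^0$. If they differ by $\tau\xi$, then $|\tau|\le10T^4/\Lambda<T^{-3}$.

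By Lemma 4.10, this query causes the first violation with probability at most $2T^{-3}$. Summing over the $O(T)$ queries proves the first assertion.

For (4.5), consider the final stage and fix $i<k$ with $R_i>0$. Apply Lemma 4.9 to a vector $f$ of norm $R_i/\Lambda$ in register $B$. That register is never read, so $\xi_l=e^{\lambda_*(l-i-1)}f$ for $l>i$ completes a variation. Let $\mathcal A$ consist of the trajectories violating (4.5) for this pair. Two of them cannot differ by $\tau\xi$ with $|\tau|\ge2/\Lambda$. Lemma 4.10 and a union bound over the $O(T^2)$ pairs give the second assertion. ∎

**Theorem 4.12.** *Let $N\in[1,p+1]$ and $\delta>0$. There is a constant $C$ such that the following holds for all sufficiently large $T$ and all $\rho,\epsilon\in(0,1]$. For every algorithm making at most $NT$ calls, there is an admissible instance with smooth $S$, $d\le T$, $K=T^C$ and exact observations, on which*
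$$|w_T-u_T|\ge\min\big\{\rho\,e^{(\check\lambda(N)-\delta)T},\ T^{-C}e^{\lambda_*T}\big\},\tag{4.6}$$
$$\max_{k\le T}|w_k-u_k|\ge\min\big\{\rho\,e^{(\check\lambda(N)-\delta)T},\ T^{-C}\big\}\tag{4.7}$$
*with probability at least $1-1/T$.*

*Proof.* First let the algorithm be deterministic and the instance random. Assume the conclusion of Lemma 4.11, and use the final counts and radii.

Suppose that some $R_i\ge\Lambda^{-2p}\bar R$. Then (4.5) with $k=T$ gives (4.6), and with $k=i+1$ it gives (4.7).

Otherwise $R_{-1}=\rho$, every light step has $q_j\ge1$, and the cap $\bar R$ in (4.3) is never active. Hence
$$R_j\ge\Lambda^{-2p}R_i\,g_{q_j}(i,j)\qquad\text{for all light }j\text{ and all }i<j.\tag{4.8}$$
Call a light step $j$ a *record* if $q_j<q_k$ for all later steps $k$ in its block. The counts at the records of a block are strictly increasing, so each block has at most $p$ records. Apply (4.8) successively from $i=-1$ through all records, and finish with (4.5) at $k=T$.

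In the resulting product, consider a step $k$ that is neither a record nor a multiple of $m$. We claim that it contributes at least $e^{\lambda_{q_k}}$. If $q_k>p$, this is clear. If $q_k\le p$, take the last step at which the count is minimal between $k$ and the end of its block. This is the next record $j$ after $k$. It satisfies $q_j\le q_k$, so step $k$ contributes $e^{\lambda_{q_j}}\ge e^{\lambda_{q_k}}$.

There are at most $(p+1)B$ other steps. With $\tilde q_k=\max\{q_k,1\}$, we obtain
$$\log\frac{|w_T-u_T|}{\rho}\ge\sum_{k=0}^{T-1}\lambda_{\tilde q_k}-O(B\log T).\tag{4.9}$$
Only multiples of $m$ can have $q_k=0$, so $\sum_k\tilde q_k\le NT+B$. Jensen's inequality gives
$$\sum_k\lambda_{\tilde q_k}\ge T\check\lambda(N+B/T)\ge T\check\lambda(N)-O(B).$$
Finally, $B\log T\le T/C_3+\log T$. For $C_3$ large, the total loss is at most $\delta T$. This proves both estimates with probability at least $1-1/T$ over the instance.

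For a randomized algorithm, apply this argument to each value of its seed. Fubini's theorem then supplies a single instance on which the estimates hold with probability at least $1-1/T$ over the seed. ∎

### 4.4. Error Summary

For small $\rho$, and $\epsilon$ smaller still, Theorem 4.2 and (4.6) give (1.2). The constant $K$ of the hard instances grows only polynomially in $T$, so both theorems apply to them with matching exponents.

The hard network has the form (1.1), with identity input and output layers and the single block $F=(S-\mathrm{id})/\tau$. The lower bound thus covers every feedback law that reads and modifies hidden states between black-box residual blocks. It does not cover methods that inspect the weights or use further structure, such as spatial locality.

## 5. Data Assimilation

We now interpret the two theorems as statements about the cost of tracking. Assume that $\lambda_1>0$, and let $r$ be the number of nonnegative $\lambda_q$. The envelope has the unique zero
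$$N_c=\min_{1\le a\le r<b\le p+1}\frac{b\lambda_a-a\lambda_b}{\lambda_a-\lambda_b}<r+1.\tag{5.1}$$

### 5.1. The Threshold

Call a budget $N$ *sufficient* if there are a constant $C$ and an algorithm of cost at most $NT$ with the following property. On every admissible instance with $\rho=\epsilon\le(2KdT)^{-C}$, it achieves
$$\max_{k\le T}|w_k-u_k|\le(2KdT)^C\epsilon$$
with probability at least $1/2$.

**Corollary 5.1.** *Every $N>N_c$ is sufficient, and no $N\in[1,N_c)$ is.*

*Proof.* If $N>N_c$, apply Theorem 4.2 with $\gamma<0$ and $\eta=1/2$. If $N<N_c$, take $\delta=\check\lambda(N)/2$ and $\rho=\epsilon=e^{-\delta T}$ in (4.7). The error reaches an inverse power of $T$, whereas sufficiency would make it exponentially small. ∎

Below the threshold, an error $\epsilon$ can thus grow to an inverse power of $\log(1/\epsilon)$ within $O(\log(1/\epsilon))$ steps, whatever algorithm is used.

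### 5.2. Ensembles of Fixed Size

Let $N$ be an integer, and suppose that an algorithm calls each step $\Phi_j$ at most $N$ times. Then $\tilde q_j\le N$ in (4.9), and Theorem 4.12 holds with $\lambda_N$ in place of $\check\lambda(N)$. Windows with $q=N$ attain this exponent, by the proof of Theorem 4.2. When no exponent vanishes, $r+1$ passes per step are therefore necessary and sufficient for such algorithms. This proves the usual ensemble rule as a worst-case statement, even with adjoint calls allowed.

### 5.3. Two Passes

Two passes per step is the cost of a Type 1 NINN. If $\check\lambda(2)>0$, no feedback law at this cost is accurate on all admissible instances. In the other direction, (5.1) with $a=1$ shows that two passes suffice whenever
$$|\lambda_b|>(b-2)\lambda_1\qquad\text{for some }b>r.$$
This is the regime of stiff systems, where decay is much faster than growth. For instance, take $100$ exponents equal to $0.01$ and the rest equal to $-1$. A fixed ensemble needs $101$ members in the worst case, while (1.3) gives $N_c<2$.

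When $a=1$, the first window makes no correction. All passes of a period then depend only on the estimate at its start and on the random probes. They can be spread evenly over the period, with the forecast computed first. In the example, two passes per step therefore suffice in real time as well as on average.

## 6. Conclusions

The trade-off between cost and accuracy in nudging a frozen black-box network is governed by the convex envelope of its Lyapunov spectrum. Intermittent feedback on the last hidden layer attains the optimal exponent, and neither smoothing nor backpropagation improves it in the worst case. The zero of the envelope replaces the unstable dimension as the threshold for tracking. The upper bound is local in the initial error and carries polynomial factors in the dimension, the conditioning and the horizon. The best such factors, and the behavior exactly at $N=N_c$, are not determined here.

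## References

[1] H. Antil, R. Löhner, and R. Price, *NINNs: Nudging induced neural networks*, arXiv:2203.07947, 2022.

[2] A. Azouani, E. Olson, and E. S. Titi, *Continuous data assimilation using general interpolant observables*, J. Nonlinear Sci., 24 (2014).

[3] M. Bocquet and A. Carrassi, *Four-dimensional ensemble variational data assimilation and the unstable subspace*, Tellus A, 69 (2017).

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. COLT, 2020.

[5] X. Cheng, D. Sanz-Alonso, and N. Waniorek, *Time-uniform accuracy of ensemble Kalman filters with localization*, arXiv:2609.23927, 2026.

[6] C. González-Tokman and B. R. Hunt, *Ensemble data assimilation for hyperbolic systems*, Phys. D, 243 (2013).

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

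[8] W. Li and D. Sanz-Alonso, *Continuous data assimilation with learned surrogate dynamics*, arXiv:2606.00480, 2026.

[9] C. Liu, Q. Xiao, and B. Wang, *An ensemble-based four-dimensional variational data assimilation scheme. Part I*, Mon. Weather Rev., 136 (2008).

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] D. Sanz-Alonso and N. Waniorek, *Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems*, arXiv:2412.14318, 2024.

[12] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. STOC, 2018.

[13] E. D. Sontag and Y. Wang, *Output-to-state stability and detectability of nonlinear systems*, Systems Control Lett., 29 (1997).

[14] K. Takeda and T. Miyoshi, *Noise-scaled accuracy of the ensemble Kalman filter with an instability-based minimum ensemble size*, Nonlin. Processes Geophys., 33 (2026), pp. 335–346.
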